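\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S^2}
\newcommand{\cH}{\mathcal H^2}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\hl}{\underline h}
\newcommand{\hu}{\overline h}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{THE EXACT MODULUS OF CONTINUITY FOR SYSTEMS OF BSDEs WITH TWO REFLECTING BARRIERS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}\hskip4mm
We determine how a system of backward stochastic differential equations, reflected componentwise at two state dependent barriers, responds to a perturbation of size $\eps$ of the forward process. The generator and the terminal function are Lipschitz. The forward coefficients, the barriers and the generator at $(y,z)=0$ are bounded. The barriers are strictly separated, at distance at least $\delta\in[0,1]$, and of parabolic class $C^{1,\alpha}$, $0\le\alpha\le1$. For small $\eps$ the worst response has the exact order
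$$\min\Big\{\eps^\alpha,\ \big(\eps\,\delta^{-(1-\alpha)^2/(1+\alpha)}\big)^{1/(2-\alpha)}\Big\}.$$
With a degenerate forward diffusion, this order is attained by the component $Z$ of a scalar equation and by the component $Y$ of a system of three equations. Within this scale, the Lipschitz estimate of Buckdahn and Li for scalar $Y$ therefore extends to $Z$, or to systems, only for $\alpha=1$. The same threshold appears when the forward drift depends on $Z$: for $\alpha=1$ the coupled equation is uniquely solvable in small time, and for each $\alpha<1$ we construct one with uncountably many solutions on every time interval.

\section{Introduction}

This paper is about the stability of reflected backward stochastic differential equations (RBSDEs) whose barriers move with a forward process $X$. Equations with one barrier go back to El Karoui, Kapoudjian, Pardoux, Peng and Quenez~\cite{EKPPQ}, and those with two to Cvitani\'c and Karatzas~\cite{CK}. Hamad\`ene and Hassani~\cite{HH} solved the latter under the sole condition that the continuous barriers never touch. Vector valued equations reflected in a convex set were studied by Gegout-Petit and Pardoux~\cite{GP} and, for moving sets, by Klimsiak, Rozkosz and S{\l}omi\'nski~\cite{KRS}.

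If the barriers are kept fixed, the solution $(Y,Z,K)$ is a Lipschitz function of the other data (Peng and Xu~\cite{PX}). If they move by $\eps$, the usual energy estimate gives only $\eps^{1/2}$, multiplied by a factor which involves the total variation of $K$. We refer to \cite[Proposition 3.6]{EKPPQ}, to Pham and Zhang \cite[Theorem 3.7]{PZ} for two barriers, and to Sun, Liang and Tang \cite[Theorem 3.2]{SLT} for quadratic generators. Buckdahn and Li \cite[Proposition 6.1]{BL} removed the square root for $Y$. For strictly separated Lipschitz barriers and a possibly degenerate $X$, they showed that $Y$ is Lipschitz in the initial state, and they built their dynamic programming principle on this fact. Although the title of~\cite{BL} mentions systems, the backward equations there are scalar, and the proof uses comparison. One may thus ask whether the estimate extends to $Z$ and $K$, and whether it survives for systems.

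We show that both extensions fail, and we compute what replaces them. Consider bounded data and barriers of parabolic class $C^{1,\alpha}$, where $\alpha=0$ means Lipschitz; the assumptions are (H3.1)--(H3.3) below. The worst modulus of continuity is the one in the abstract, up to constants independent of $\eps$ and of the gap $\delta$ (Theorems \ref{t:upper} and \ref{t:lower}). In particular, the best H\"older exponent is $1/(2-\alpha)$ under a uniform gap, and $\alpha$ under strict separation alone. Fixed systems of two equations already show that these exponents cannot be raised, and for $\alpha=0$ strict separation gives no prescribed modulus at all (Theorem \ref{t:fixed}). The examples use a Brownian coordinate and a frozen one. We make no sharpness claim for uniformly elliptic $X$.

The loss matters when $Z$ feeds back into $X$. Without reflection, Lipschitz forward-backward equations whose diffusion coefficient does not contain $Z$ are well posed in small time (Antonelli~\cite{An}, Pardoux and Tang~\cite{PT}). Bayraktar and Rzymowski~\cite{BR} recently proved a mean-field result of this type with two exogenous barriers. Their Remark 1.1 notes that barriers depending on the state and on the law would require stability estimates with respect to the barriers. For bounded state dependent barriers, and without mean-field terms, we prove small time well-posedness for $\alpha=1$ and give a counterexample for every $\alpha<1$ (Theorem \ref{t:coupled}).

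The upper bound rests on an energy inequality (Lemma \ref{l:energy}) in which a displacement of the barrier is measured by its $2$-variation along stopping times. Its proof was suggested by Fitzpatrick's function of a monotone set~\cite{Fi}. A related fact for the forward Skorokhod map, its Lipschitz continuity in $p$-variation, is due to Falkowski and S{\l}omi\'nski~\cite{FS}. Passages from one barrier to the other are handled by Doob's upcrossing argument and by Glaeser's bound on the gradient of a nonnegative function~\cite{Gl}.

Section 2 contains the energy inequality. Section 3 sets up the systems and proves the upper bound, Section 4 proves the lower bounds, and Section 5 treats coupled equations. Two routine proofs are deferred to the appendix (Section 6).

\section{Preliminaries}

Let $B$ be a $d$-dimensional Brownian motion on $[0,T]$ with its augmented filtration $(\mathcal F_t)$, and write $E_\tau=E[\,\cdot\,|\mathcal F_\tau]$ and $R^*=\sup_{t\le T}|R_t|$. The space $\cS$ consists of the continuous adapted processes with $\|R\|_{\cS}^2=E[(R^*)^2]<\infty$, and $\cH$ of the progressive processes with $\|R\|_{\cH}^2=E\int_0^T|R_t|^2dt<\infty$. For an adapted c\`adl\`ag process $\theta$ we put
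$$\cV(\theta)^2=\sup E\sum_{j\ge0}|\theta_{\tau_{j+1}}-\theta_{\tau_j}|^2,\qquad
\|\theta\|_{\cV}=\big(E[(\theta^*)^2]\big)^{1/2}+\cV(\theta),$$
where the supremum runs over all stopping times $0\le\tau_0\le\tau_1\le\dots\le T$. If $dX=b\,dt+\sigma\,dB$, then It\^o's isometry gives
\begin{equation}\label{e:Vito}
\cV(X)^2\le2E\Big(\int_0^T|b_t|dt\Big)^2+2E\int_0^T|\sigma_t|^2dt .
\end{equation}

\subsection{Two known results}

The first is the existence part of \cite[Theorem 3.7]{HH}; see also \cite[Lemma 3.4]{PZ}.

\begin{lemma}\label{l:HH}
Let $g\in\cH$ and $L,U\in\cS$ be real valued, with $L_t<U_t$ for all $t\in[0,T]$, a.s. Let $\xi$ be $\mathcal F_T$-measurable with $L_T\le\xi\le U_T$. Then there are $Y\in\cS$, a progressive $Z$ with $\int_0^T|Z_t|^2dt<\infty$ a.s., and continuous adapted nondecreasing $K^\pm$ with $K_0^\pm=0$, such that, with $K=K^+-K^-$,
\begin{equation}\label{e:scalar}
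\begin{gathered}
Y_t=\xi+\int_t^Tg_s\,ds+K_T-K_t-\int_t^TZ_s\,dB_s,\\
L\le Y\le U,\qquad \int_0^T(Y-L)\,dK^+=\int_0^T(U-Y)\,dK^-=0 .
\end{gathered}
\end{equation}
\end{lemma}

The second is a classical inequality for increasing processes.

\begin{lemma}\label{l:garsia}
Let $N$ be adapted, nondecreasing and c\`adl\`ag, with $N_{0-}=0$ and $E_\tau[N_T-N_{\tau-}]\le c$ for all stopping times $\tau\le T$. Then $E\int_{[0,T]}R\,dN\le c\,E[R^*]$ for every continuous adapted $R\ge0$.
\end{lemma}

\begin{proof}
With $\tau_a=\inf\{t:R_t\ge a\}\wedge T$ we have $\int R\,dN\le\int_0^\infty\one_{\{R^*\ge a\}}(N_T-N_{\tau_a-})\,da$, and $\{R^*\ge a\}\in\mathcal F_{\tau_a}$.
\end{proof}

\subsection{An energy inequality}

Let $\eta\in\cS$ be a real process with
\begin{equation}\label{e:eta}
\eta_t=\eta_T+\int_t^Tg_s\,ds+A_T-A_t-\int_t^T\zeta_s\,dB_s ,
\end{equation}
where $g\in\cH$, $\int_0^T|\zeta_s|^2ds<\infty$ a.s., and $A$ is continuous, adapted and of finite variation. Let $\theta$ be adapted and c\`adl\`ag with $\|\theta\|_{\cV}<\infty$, and let $e\ge0$ be continuous and adapted.

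\begin{definition}
We say that $A$ points to $\theta$ with tolerance $e$ if, as measures,
$$\one_{\{\eta>\theta+e\}}\,dA\le0\le\one_{\{\eta<\theta-e\}}\,dA .$$
\end{definition}

\begin{lemma}\label{l:energy}
If $A$ points to $\theta$ with tolerance $e$, then for all $t<T$,
\begin{align*}
E|\eta_t-\theta_t|^2+E\int_t^T|\zeta_s|^2ds\le{}&2E[\eta_T^2+(\theta^*)^2]+4\cV(\theta)^2\\
&+4E\int_t^Te_s|dA_s|+2E\int_t^T(|\eta_s|+\theta^*)|g_s|\,ds .
\end{align*}
\end{lemma}

\begin{proof}
We compare $\eta$ with a frozen value of $\theta$, which is reset only when it might lie on the wrong side of $\eta$. Fix $\gamma,l>0$ and let $S=\inf\{s\ge t:\int_t^s(|dA_u|+|\zeta_u|^2du)\ge l\}\wedge T$. Put $\tau_0=t$, $c_j=\theta_{\tau_j}$ and
$$\tau_{j+1}=\inf\big\{s\ge\tau_j:\ 2(e_s+\gamma)\le|\eta_s-c_j|\le2|\theta_s-c_j|\big\}\wedge S .$$
If $\tau_{j+1}<S$, both inequalities hold at $\tau_{j+1}$ by right continuity, so that $|c_{j+1}-c_j|\ge\gamma$. Since $\theta$ has left limits, $\tau_j=S$ for large $j$, a.s.

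We claim that on $[\tau_j,\tau_{j+1})$
\begin{equation}\label{e:sign}
(\eta-c_j)\,dA\le2(e+\gamma)|dA| .
\end{equation}
This is clear where $|\eta-c_j|<2(e+\gamma)$. Elsewhere on this interval $|\theta-c_j|<\frac12|\eta-c_j|$. There $\eta-\theta$ has the sign of $\eta-c_j$, and $|\eta-\theta|>\frac12|\eta-c_j|>e$. Hence $(\eta-c_j)dA\le0$, and \eqref{e:sign} follows.

It\^o's formula gives
$$|\eta_{\tau_j}-c_j|^2+\int_{\tau_j}^{\tau_{j+1}}|\zeta|^2ds
=|\eta_{\tau_{j+1}}-c_j|^2+2\int_{\tau_j}^{\tau_{j+1}}(\eta-c_j)(g\,ds+dA-\zeta\,dB).$$
The first term on the right is at most $4|c_{j+1}-c_j|^2$ if $\tau_{j+1}<S$, and at most $2\eta_S^2+2(\theta^*)^2$ if $\tau_{j+1}=S$. We sum over the indices with $\tau_j<S$ and discard $|\eta_{\tau_j}-c_j|^2$ for $j\ge1$. The resulting stochastic integral has mean zero, because its quadratic variation is at most $l(\eta^*+\theta^*)^2$. By \eqref{e:sign} we obtain the assertion with $S$ in place of $T$ and with an additional term $4\gamma l$. It remains to let $\gamma\to0$ and then $l\to\infty$.
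\end{proof}

\begin{corollary}\label{c:energy}
Let $\eta$ be $\R^k$-valued and satisfy \eqref{e:eta} with $\zeta\in\cH$ and $|g|\le\mu(|\eta|+|\zeta|)+\phi$, where $\phi\in\cH$. If each $A^i$ points to $\theta^i$ with tolerance $e^i$, then
$$\|\eta\|_{\cH}^2+\|\zeta\|_{\cH}^2\le C\Big\{E|\eta_T|^2+\|\phi\|_{\cH}^2+\sum_{i=1}^k\Big(\|\theta^i\|_{\cV}^2+E\int_0^Te^i|dA^i|\Big)\Big\},$$
where $C$ depends only on $\mu$, $k$ and an upper bound for $T$.
\end{corollary}

\begin{proof}
Sum Lemma \ref{l:energy} over the components. For every $\kappa>0$ we have $(|\eta|+\theta^*)|g|\le\kappa|\zeta|^2+C_\kappa(|\eta|^2+(\theta^*)^2+\phi^2)$. Take $\kappa$ small and apply Gronwall's lemma.
\end{proof}

\begin{remark}
For two equations with single lower barriers $L$ and $\tilde L$, the difference of the reflection terms points to $\tilde L-L$ with tolerance $0$. Hence $Z$ is Lipschitz in the barrier for the norm $\|\cdot\|_{\cV}$, with a constant which does not involve $K$.
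\end{remark}

\section{Systems with Two Barriers: Upper Bound}

Fix $\mu\ge1$ and $\alpha,\delta\in[0,1]$. A \emph{forward process} is an $\R^n$-valued process $X_t=x+\int_0^tb_s\,ds+\int_0^t\sigma_s\,dB_s$ with progressive $b,\sigma$ bounded by $\mu$. The data are a progressive generator $f(t,x,y,z)\in\R^k$, where $(y,z)\in\R^k\times\R^{k\times d}$, a terminal function $\Phi:\R^n\to\R^k$, and barriers $\hl,\hu:[0,T]\times\R^n\to\R^k$. We assume:

\begin{itemize}
\item[(H3.1)] $\Phi$ is $\mu$-Lipschitz, $f$ is $\mu$-Lipschitz in each of $x,y,z$, and $|f(t,x,0,0)|\le\mu$.
\item[(H3.2)] Every component $h$ of $\hl$ and $\hu$ satisfies
$$|h|\le\mu,\qquad |h(t,x)-h(s,y)|\le\mu\big(|x-y|+|t-s|^{(1+\alpha)/2}\big).$$
If $\alpha>0$, it is also differentiable in $x$, with $|Dh(t,x)-Dh(s,y)|\le\mu(|x-y|+|t-s|^{1/2})^\alpha$.
\item[(H3.3)] For every $i$, $\hl^i<\hu^i$, $\ \hu^i-\hl^i\ge\delta$, and $\hl^i(T,\cdot)\le\Phi^i\le\hu^i(T,\cdot)$.
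\end{itemize}
Thus $\delta=0$ stands for strict separation alone, as in~\cite{BL}. In this section $C$ depends only on $\mu$, $\alpha$, the dimensions and an upper bound for $T$. It never depends on $\delta$.

\begin{definition}\label{d:sol}
A solution driven by $X$ is a quadruple $(Y,Z,K^+,K^-)$, with $Y\in\cS$, $Z\in\cH$ and $K^\pm$ continuous, adapted, componentwise nondecreasing and null at $0$, such that \eqref{e:scalar} holds componentwise for
$$\xi=\Phi(X_T),\qquad g_t=f(t,X_t,Y_t,Z_t),\qquad L_t=\hl(t,X_t),\qquad U_t=\hu(t,X_t).$$
\end{definition}

We require no moment of $K^+$ or $K^-$; Remark \ref{r:K} explains why. The next proposition is proved in the appendix.

\begin{proposition}\label{p:exist}
Under {\rm(H3.1)--(H3.3)} every forward process drives a unique solution. It satisfies $|Y|\le C$ and $\|Z\|_{\cH}+\|K\|_{\cS}\le C$, where $K=K^+-K^-$.
\end{proposition}

For $\eps>0$ we define
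\begin{equation}\label{e:omega}
\rho=\max\{\eps,\delta^{1/(1+\alpha)}\},\qquad r=(\eps\rho^{1-\alpha})^{1/(2-\alpha)},\qquad
\omega=\omega_\alpha(\eps,\delta)=\big(\eps\rho^{-(1-\alpha)^2}\big)^{1/(2-\alpha)} .
\end{equation}
This is the modulus in the abstract. It equals $\eps^\alpha$ when $\delta\le\eps^{1+\alpha}$, and $\eps$ when $\alpha=1$. For $\eps\le1$ we have
\begin{equation}\label{e:scales}
\eps\le r\le\rho\le1,\qquad r\le\sqrt\eps,\qquad \omega=\eps r^{\alpha-1}=r\rho^{\alpha-1}.
\end{equation}
Objects attached to a second forward process $\tilde X$ carry a tilde, and we write $\Delta X=\tilde X-X$, $\Delta Y=\tilde Y-Y$, and so on.

\begin{theorem}\label{t:upper}
Assume {\rm(H3.1)--(H3.3)}. If $X,\tilde X$ are forward processes with $\|\Delta X\|_{\cV}\le\eps$, then
$$\|\Delta Y\|_{\cS}+\|\Delta Z\|_{\cH}+\|\Delta K\|_{\cS}\le C\,\omega_\alpha(\eps,\delta).$$
\end{theorem}

\begin{remark}
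Let $X$ and $\tilde X$ start at $x$ and $\tilde x$ and solve the same SDE with bounded Lipschitz coefficients, which may be random or controlled. By \eqref{e:Vito} and the standard SDE estimate, $\|\Delta X\|_{\cV}$ is at most a constant times $|\tilde x-x|$. Since $\omega_\alpha(a\eps,\delta)\le a\,\omega_\alpha(\eps,\delta)$ for $a\ge1$, the theorem then holds with $\eps=|\tilde x-x|$.
\end{remark}

We prepare the proof by two lemmas and a proposition, in which $r$ and $\rho$ are free parameters. The first lemma is proved in the appendix.

\begin{lemma}\label{l:moll}
For $0<r\le1$ there is a linear smoothing $h\mapsto h_r$ such that, for $h$ as in {\rm(H3.2)},
\begin{itemize}
\item[\rm(i)] $|h_r-h|\le Cr^{1+\alpha}$, $\ |Dh_r|\le\mu$, $\ |\partial_th_r|+|D^2h_r|\le Cr^{\alpha-1}$;
\item[\rm(ii)] $|Dh_r(t,x)-Dh_r(s,y)|\le Cr^{\alpha-1}(|x-y|+|t-s|^{1/2})$;
\item[\rm(iii)] $|h(t,y)-h(t,x)-Dh_r(t,x)\cdot(y-x)|\le C(r^\alpha|y-x|+|y-x|^{1+\alpha})$.
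\end{itemize}
\end{lemma}

\begin{lemma}\label{l:mass}
Let $0<\rho\le1$, and suppose that all components of $\hu-\hl$ are at least $\rho^{1+\alpha}$. Fix a component of a solution, omit its index and put $G=U-L$. Then there is an adapted c\`adl\`ag process $\chi$ with values in $\{0,1\}$ such that
\begin{equation}\label{e:chi}
U-Y\ge G/4\ \text{ on }\{\chi=0\},\qquad Y-L\ge G/4\ \text{ on }\{\chi=1\},
\end{equation}
and such that, for every continuous adapted $R\ge0$,
\begin{equation}\label{e:mass}
E\int_0^TR\,d(K^++K^-)+E\sum_\nu R_\nu G_\nu\le C\rho^{\alpha-1}E[R^*].
\end{equation}
Here $\nu$ runs over the jump times of $\chi$.
\end{lemma}

\begin{proof}
Put $M=\rho^{\alpha-1}\ge1$. We first work with all components. Let $m=\frac12(\hl+\hu)_{\kappa\rho}$, where the constant $\kappa\le1$ is so small that $m$ is within $\rho^{1+\alpha}/8$ of $\frac12(\hl+\hu)$ in each component. The process $V=Y-m(\cdot,X)$ is bounded by $C$. By Lemma \ref{l:moll}(i),
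$$dV=a\,dt-dK^++dK^-+\zeta\,dB,\qquad |a|\le C(M+|Z|),\qquad|\zeta-Z|\le C .$$
Moreover, $V^i<0$ where $Y^i=L^i$, and $V^i>0$ where $Y^i=U^i$. It\^o's formula for $|V|^2$ thus gives $E_\tau\int_\tau^T|\zeta|^2dt\le C+CE_\tau\int_\tau^T(M+|Z|)dt$ for every stopping time $\tau\le T$. It follows that
$$E_\tau\int_\tau^T(|Z|^2+|a|)\,dt\le CM .$$

Now fix the component. Tanaka's formula gives $d|V|\ge dK^++dK^-+{\rm sgn}(V)(a\,dt+\zeta\,dB)$, whence
\begin{equation}\label{e:bmo}
E_\tau\int_\tau^Td(K^++K^-)\le CM .
\end{equation}
Let $\nu_1$ be the first time at which $V\ge G/8$, let $\nu_2$ be the first later time at which $V\le-G/8$, and so on, with $\inf\emptyset=\infty$. By continuity only finitely many of these times are finite. Put $\chi=1$ on the intervals $[\nu_{2j-1},\nu_{2j})$ and $\chi=0$ elsewhere. On $\{\chi=0\}$ we have $V\le G/8$, so $U-Y\ge G/2-G/8-G/8$. The other half of \eqref{e:chi} is symmetric.

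Let $N_t=\sum_{\nu_j\le t}G_{\nu_j}$. If $\nu_{j+1}\le T$, then $\int_{\nu_j}^{\nu_{j+1}}(1-2\chi)\,dV\ge G_{\nu_{j+1}}/8$. Since $V$ and $G$ are bounded,
$$N_T-N_{\tau-}\le C+8\int_\tau^T(1-2\chi)\,dV .$$
The preceding bounds give $E_\tau[N_T-N_{\tau-}]\le CM$. Together with \eqref{e:bmo} and Lemma \ref{l:garsia}, this proves \eqref{e:mass}.
\end{proof}

\begin{proposition}\label{p:gap}
Let $0<\eps\le r\le\rho\le1$. Suppose that all components of $\hu-\hl$ are at least $\rho^{1+\alpha}$ and that $\|\Delta X\|_{\cV}\le\eps$. Then
$$\|\Delta Y\|_{\cH}^2+\|\Delta Z\|_{\cH}^2\le C\big(\eps^2r^{2\alpha-2}+\eps r^\alpha\rho^{\alpha-1}\big).$$
\end{proposition}

\begin{proof}
We apply Corollary \ref{c:energy} to $\eta=\Delta Y$, $\zeta=\Delta Z$, $A=\Delta K$ and $\phi=\mu|\Delta X|$. Its first two terms are at most $C\eps^2$. Fix a component and omit its index. Let $\chi$ be given by Lemma \ref{l:mass} for the solution driven by $X$, and put
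$$\underline\theta=D\hl_r(\cdot,X)\cdot\Delta X,\qquad \overline\theta=D\hu_r(\cdot,X)\cdot\Delta X,\qquad
\theta=(1-\chi)\underline\theta+\chi\overline\theta,\qquad q=r^\alpha|\Delta X|+|\Delta X|^{1+\alpha}.$$

\noindent\emph{1st step: we have}
\begin{equation}\label{e:theta}
|\underline\theta-\Delta L|+|\overline\theta-\Delta U|\le Cq,\qquad
|\overline\theta-\underline\theta|\le C|\Delta X|\,G^{\alpha/(1+\alpha)}\le G/4+Cq .
\end{equation}
The first bound is Lemma \ref{l:moll}(iii). For the second, let $w=\hu-\hl$, fix $(t,x)$ and put $s=w(t,x)^{1/(1+\alpha)}\ge r$. Use (iii) with $y$ at distance $s$ from $x$ in the direction of $-Dw_r(t,x)$. This gives
$$0\le w(t,y)\le Cs^{1+\alpha}-s|Dw_r(t,x)| ,$$
so $|Dw_r|\le Cw^{\alpha/(1+\alpha)}$. The last inequality in \eqref{e:theta} is Young's inequality if $\alpha>0$, and is trivial if $\alpha=0$.

\smallskip\noindent\emph{2nd step: $\Delta K$ points to $\theta$ with tolerance $Cq$.}
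Consider a time at which $\chi=0$. Then $Y<U$, and \eqref{e:chi} and \eqref{e:theta} show that
\begin{align*}
\tilde Y=\tilde L\ &\Longrightarrow\ \Delta Y\le\Delta L\le\underline\theta+Cq,\\
Y=L\ &\Longrightarrow\ \Delta Y\ge\Delta L\ge\underline\theta-Cq,\\
\tilde Y=\tilde U\ &\Longrightarrow\ \Delta Y=\Delta U+(U-Y)\ge\Delta U+G/4\ge\underline\theta-Cq .
\end{align*}
The case $\chi=1$ is symmetric. Hence $d\tilde K^++dK^-$ is carried by $\{\Delta Y\le\theta+Cq\}$, and $d\tilde K^-+dK^+$ by $\{\Delta Y\ge\theta-Cq\}$. This is the claim. Applying \eqref{e:mass} to both solutions and using $\eps\le r$, we get
$$E\int_0^Tq\,|d\Delta K|\le C\rho^{\alpha-1}(r^\alpha\eps+\eps^{1+\alpha})\le C\eps r^\alpha\rho^{\alpha-1}.$$

\noindent\emph{3rd step: $\|\theta\|_{\cV}\le C\eps r^{\alpha-1}$.}
Clearly $|\theta|\le\mu|\Delta X|$. Let $H=D\hl_r(\cdot,X)$, and let $\tau\le\tau'$ be stopping times. Then
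$$\underline\theta_{\tau'}-\underline\theta_\tau=H_{\tau'}\cdot(\Delta X_{\tau'}-\Delta X_\tau)+(H_{\tau'}-H_\tau)\cdot\Delta X_\tau ,$$
and Lemma \ref{l:moll}(ii) gives $E_\tau|H_{\tau'}-H_\tau|^2\le Cr^{2\alpha-2}E_\tau[\tau'-\tau]$. Summing along a sequence of stopping times, we obtain
$$\cV(\underline\theta)^2\le C\cV(\Delta X)^2+Cr^{2\alpha-2}\|\Delta X\|_{\cS}^2\le C\eps^2r^{2\alpha-2}.$$
The same holds for $\overline\theta$.

Given a sequence $(\tau_j)$, insert in each $(\tau_j,\tau_{j+1}]$ the first jump time $\nu$ of $\chi$ there, or $\tau_{j+1}$ if there is none. Then $\theta_{\tau_{j+1}}-\theta_{\tau_j}$ is a sum of at most three terms: an increment of $\underline\theta$ or $\overline\theta$ over each of the two subintervals and, if $\chi_{\tau_j}\ne\chi_{\tau_{j+1}}$, the term $\pm(\overline\theta_\nu-\underline\theta_\nu)$. Therefore
$$\cV(\theta)^2\le3\cV(\underline\theta)^2+3\cV(\overline\theta)^2+3E\sum_\nu|\overline\theta_\nu-\underline\theta_\nu|^2 .$$
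Since $G\ge\rho^{1+\alpha}$, \eqref{e:theta} gives $|\overline\theta-\underline\theta|^2\le C\rho^{\alpha-1}|\Delta X|^2G$. By \eqref{e:mass} the last expectation is at most $C\eps^2\rho^{2\alpha-2}\le C\eps^2r^{2\alpha-2}$. This completes the step, and Corollary \ref{c:energy} gives the proposition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:upper}]
By Proposition \ref{p:exist} we may assume $\omega<1$. Then $\eps\le\omega$.

We first show that it suffices to bound $\|\Delta Y\|_{\cH}+\|\Delta Z\|_{\cH}$. Let $\Delta g$ be the difference of the two generators along the solutions. As long as $\Delta Y^i>\mu|\Delta X|$, we have $\tilde Y^i>\tilde L^i$ and $Y^i<U^i$, so $d\Delta K^i\le0$. Stop at the first time after $t$ at which $\Delta Y^i\le\mu|\Delta X|$; this happens by time $T$. Arguing symmetrically from below, we get
$$|\Delta Y^i_t|\le E_t\Big[\mu(\Delta X)^*+\int_0^T|\Delta g_s|\,ds\Big].$$
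Doob's inequality, and then the equation, give $\|\Delta Y\|_{\cS}+\|\Delta K\|_{\cS}\le C(\eps+\|\Delta Y\|_{\cH}+\|\Delta Z\|_{\cH})$.

If $\delta\ge\eps^{1+\alpha}$, apply Proposition \ref{p:gap} with the parameters \eqref{e:omega}. By \eqref{e:scales} both of its terms equal $\omega^2$.

It remains to treat $\delta<\eps^{1+\alpha}$. Here $\omega=\eps^\alpha<1$, so $\alpha>0$. For $j\ge0$ let $\rho_j=2^{-j}\eps$ and $\gamma_j=\rho_j^{1+\alpha}$. Let $(Y^{(j)},Z^{(j)},K^{(j)})$ be the solution driven by $X$ with the barriers $\hl^i-\gamma_j$ and $\hu^i+\gamma_j$. Each component of $K^{(j+1)}-K^{(j)}$ points to $0$ with tolerance $\gamma_j$. By Corollary \ref{c:energy} and \eqref{e:mass},
$$\|Y^{(j+1)}-Y^{(j)}\|_{\cH}^2+\|Z^{(j+1)}-Z^{(j)}\|_{\cH}^2\le C\gamma_j\rho_j^{\alpha-1}=C\rho_j^{2\alpha}.$$
So $(Y^{(j)},Z^{(j)})$ converges in $\cH\times\cH$ to a limit within $C\eps^\alpha$ of $(Y^{(0)},Z^{(0)})$.

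To identify the limit, let $N=\sum_i(K^{+,i}+K^{-,i})$ and $S_l=\inf\{t:N_t\ge l\}\wedge T$. Since the barriers are nested, $(Y-Y^{(j)})\cdot d(K-K^{(j)})\le\gamma_j\,dN$. The process $Y-Y^{(j)}$ is bounded by $C$ and vanishes at $T$. It\^o's formula for $e^{\lambda t}|Y_t-Y^{(j)}_t|^2$, with a large constant $\lambda$, therefore gives
$$E\int_0^{S_l}\big(|Y-Y^{(j)}|^2+|Z-Z^{(j)}|^2\big)dt\le C\big(P(S_l<T)+l\gamma_j\big).$$
Letting $j\to\infty$ and then $l\to\infty$, we see that the limit is $(Y,Z)$.

The same argument applies to $\tilde X$. Finally, Proposition \ref{p:gap} with $r=\rho=\eps$ shows that $(Y^{(0)},Z^{(0)})$ and $(\tilde Y^{(0)},\tilde Z^{(0)})$ are within $C\eps^\alpha$ of each other. The triangle inequality ends the proof.
\end{proof}

\section{Systems with Two Barriers: Lower Bounds}

In this section $n=2$, $d=1$ and
$$X^x_t=(x_1+B_t,\,x_2),\qquad\text{so that}\quad\|X^{\tilde x}-X^x\|_{\cV}=|\tilde x-x| .$$
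The data are deterministic and independent of time. The solution driven by $X^x$ is denoted by $(Y^x,Z^x,K^x)$. Our first result shows that Theorem \ref{t:upper} is sharp in $\eps$ and $\delta$ simultaneously.

\begin{theorem}\label{t:lower}
There are $\mu,c,\eps_0>0$, depending only on $T$, with the following property. For all $\alpha,\delta\in[0,1]$ and $0<\eps\le\eps_0$ there are data satisfying {\rm(H3.1)--(H3.3)}, with $k=3$ and $f=(0,0,|z^1-z^2|)$, such that for $x=(0,0)$ and $\tilde x=(0,\eps)$,
$$\min\big\{\|\Delta Z^1\|_{\cH},\ \|\Delta K^1\|_{\cS},\ |\Delta Y^3_0|\big\}\ge c\,\omega_\alpha(\eps,\delta).$$
Here $(Y^1,Z^1,K^1)$ solves a scalar RBSDE with generator $0$.
\end{theorem}

In the second result the data do not depend on $\eps$.

\begin{theorem}\label{t:fixed}
Let $0\le\alpha<1$. Each of the following occurs for a system satisfying {\rm(H3.1)--(H3.3)} for some $\mu$, with $k=2$, $f^1$ constant and $f^2=|z^1|$.
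\begin{itemize}
\item[\rm(i)] $\delta=1$, and there are $c>0$ and points $x^j\ne\tilde x^j$, tending to $0$, with
$$|Y_0^{\tilde x^j}-Y_0^{x^j}|\ge c\,|\tilde x^j-x^j|^{1/(2-\alpha)}.$$
\item[\rm(ii)] $\delta=0$ and, for an arbitrary function $\lambda:(0,1]\to(0,\infty)$ with $\lambda(0+)=0$ given in advance,
$$\limsup_{x\to0}\frac{|Y_0^x-Y_0^0|}{|x|^\alpha\lambda(|x|)}=\infty .$$
\end{itemize}
Both statements also hold with $\|\Delta Z^1\|_{\cH}$ in place of $|\Delta Y_0|$.
\end{theorem}

All our solutions come from the next lemma, which is immediate from It\^o's formula and uniqueness.

\begin{lemma}\label{l:explicit}
Let $k=1$ and $f\equiv-a$, and fix $x$. Suppose that $u=\Phi(\cdot,x_2)$ is of class $C^2$, that $u=\hl(\cdot,x_2)$ on $\{u''<2a\}$, and that $u=\hu(\cdot,x_2)$ on $\{u''>2a\}$. Then
$$Y^x_t=u(x_1+B_t),\qquad Z^x_t=u'(x_1+B_t),\qquad dK^{\pm}_t=\big(a-\tfrac12u''(x_1+B_t)\big)^\pm dt .$$
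\end{lemma}

We use three further ingredients.

\smallskip\noindent\emph{(a) Blocks.} Call a smooth function $F$ a block of scale $s\in(0,1]$ if $|D^lF|\le Cs^{1+\alpha-l}$ for $l=0,1,2$, with an absolute constant $C$. Then $|DF(x)-DF(y)|\le 2C|x-y|^\alpha$. If each point lies in at most four of the supports of a sequence of blocks, their sum satisfies (H3.2) with an absolute constant. Indeed, this is clear for partial sums, and (H3.2) passes to pointwise limits by the Arzel\`a--Ascoli theorem.

\smallskip\noindent\emph{(b) The last component.} It always has terminal value $0$ and constant barriers $\pm c_0$. For the starting points considered, the integrands $Z^i$, $i<k$, will be bounded by an absolute constant. We take $c_0=c_0(T)\ge1$ so large that these barriers are never reached. Then
\begin{equation}\label{e:last}
Y^k_0=E\int_0^Tf^k(Z_t)\,dt .
\end{equation}
Recall that $E\int_0^TF(B_t)dt=\int_\R F\,\Gamma$ for $F\ge0$, where $\Gamma(y)=\int_0^T(2\pi t)^{-1/2}e^{-y^2/2t}dt$ is positive and continuous.

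\smallskip\noindent\emph{(c) A profile.} Mollify slightly a tall tent function supported in $[\frac14,\frac34]$, and extend it with period $1$. We obtain a smooth $Q$ which vanishes near the integers, for which $(Q'')^+$ and $(Q'')^-$ have disjoint supports, and with $Q''\le-1$ on a compact interval $J\subset(0,1)$ of positive length. Choose a smooth $1$-periodic $\psi:\R\to[0,1]$ with
$$\psi=0\ \text{ on }\{Q''<0\},\qquad\psi=1\ \text{ on }\{Q''>0\}\text{ and near the integers}.$$

\begin{proof}[Proof of Theorem \ref{t:lower}]
Take $\rho,r,\omega$ from \eqref{e:omega}. Let $\varphi:\R\to[0,1]$ be smooth and $1$-periodic, supported in $J+\mathbb Z$, and equal to $1$ on an interval $J'\subset J$ of positive length. For a small absolute constant $\kappa\in(0,1]$ put
$$v(x_1)=\rho^{1+\alpha}Q(x_1/\rho),\qquad p(x)=\kappa r^{1+\alpha}\sin(x_2/r)\sin(x_1/r)\,\varphi(x_1/\rho).$$
These are blocks of scales $\rho$ and $r$. Let $\Phi^1=v+p$, $\Phi^2=v$ and, for $i=1,2$,
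$$\hl^i=\Phi^i-\rho^{1+\alpha}\psi(x_1/\rho),\qquad\hu^i=\hl^i+\rho^{1+\alpha}.$$
With the third component as in (b), (H3.1)--(H3.3) hold for some $\mu=\mu(T)$.

We have $p(\cdot,0)=0$. By \eqref{e:scales},
$$|\partial_{11}p(\cdot,\eps)|\le C\kappa\,\eps r^{\alpha-2}=C\kappa\rho^{\alpha-1},$$
while $v''\le-\rho^{\alpha-1}$ on the support of $\varphi(\cdot/\rho)$. So for small $\kappa$ the second derivative of $v+p(\cdot,\eps)$ has the same sign as $v''$ everywhere. Lemma \ref{l:explicit} with $a=0$ applies to the first two components at $x$ and at $\tilde x$. It yields
$$\Delta Y^1_t=p(B_t,\eps),\qquad\Delta Z^1_t=\partial_1p(B_t,\eps),\qquad Z^1=Z^2=\tilde Z^2 .$$

The interval $[0,1]$ contains at least $1/(2\rho)$ of the intervals $\rho(J'+l)$, $l\in\mathbb Z$. On each of them $|\partial_1p(x_1,\eps)|\ge\frac\kappa2\,\omega|\cos(x_1/r)|$, because $\sin(\eps/r)\ge\eps/(2r)$. Each has length $\rho|J'|\ge r|J'|$, so the mean of $|\cos(x_1/r)|$ over it exceeds an absolute positive constant. By \eqref{e:last},
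$$\sqrt T\,\|\Delta Z^1\|_{\cH}\ge E\int_0^T|\Delta Z^1_t|\,dt=\Delta Y^3_0\ge c\,\omega .$$
Finally, $\Delta K^1_T=\Delta Y^1_0-\Delta Y^1_T+\int_0^T\Delta Z^1dB$, and $|\Delta Y^1|\le\eps r^\alpha=r\omega\le\sqrt\eps\,\omega$. This gives the bound for $\Delta K^1$ once $\eps_0$ is small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:fixed}]
In both parts the second component is as in (b). Then $|\Delta Y_0^2|\le\sqrt T\|\Delta Z^1\|_{\cH}$, so it is enough to bound $\Delta Y_0^2$ from below.

(i) Let $\phi\in C_c^\infty(-1,1)$ satisfy $\phi(s)=s$ for $|s|\le\frac12$, and let $r_j=4^{-j}$. Put $f^1=-1$ and
$$\Phi^1(x)=\sum_{j\ge1}r_j^{1+\alpha}\phi(x_2/r_j-3)\sin(x_1/r_j),\qquad\hl^1=\Phi^1,\qquad\hu^1=\Phi^1+1 .$$
The summands are blocks with disjoint supports. Let $\eps_j=\frac12r_j^{2-\alpha}$, $x^j=(0,3r_j)$ and $\tilde x^j=(0,3r_j+\eps_j)$. The corresponding functions $u$ are $0$ and $\frac12r_j^2\sin(\cdot/r_j)$. Both satisfy $u''<2$, so Lemma \ref{l:explicit} applies with $a=1$. Hence
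$$\Delta Y_0^2=\frac{r_j}2\,E\int_0^T|\cos(B_t/r_j)|\,dt\ge c\,r_j\ge c\,\eps_j^{1/(2-\alpha)} .$$

(ii) For $j\ge1$ let $I_j=[2j,2j+1]$ and $\Gamma_j=\min_{I_j}\Gamma$. Choose reciprocals $\rho_j\downarrow0$ of odd integers such that
$$\lambda(\rho_j)\le\Gamma_j/j,\qquad\rho_j^{1-\alpha}\le\Gamma_j .$$
Let $w:\R\to(0,1]$ be smooth, with bounded first and second derivatives, and equal to $\rho_j^{1+\alpha}$ on $I_j$. Put $f^1=0$ and
\begin{align*}
\Phi^1(x)&=\sum_j\one_{I_j}(x_1)\,\rho_j^{1+\alpha}Q(x_1/\rho_j)\sin^2(x_2/\rho_j),\\
\hu^1(x)&=\Phi^1(x)+\sum_j\one_{I_j}(x_1)\,\rho_j^{1+\alpha}\big(1-\psi(x_1/\rho_j)\big),\qquad\hl^1(x)=\hu^1(x)-w(x_1).
\end{align*}
Since $Q$ and $1-\psi$ vanish near the integers, both series consist of blocks with disjoint supports. For $x_1\in I_j$ we have $\Phi^1-\hl^1=\rho_j^{1+\alpha}\psi(x_1/\rho_j)$. So (H3.3) holds with $\delta=0$, and Lemma \ref{l:explicit} applies at every $x$ with $a=0$. At $x=0$ we get $Y_0^2=0$. At $x=(0,\rho_j)$ we get
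$$Y_0^2\ge\sin^2(1)\,\Gamma_j\rho_j^\alpha\int_0^1|Q'|\ge c\,j\,\rho_j^\alpha\lambda(\rho_j).$$
This proves (ii).
\end{proof}

\begin{remark}\label{r:K}
Start the scalar first equation of part {\rm(ii)} at $x=(0,\pi/2)$. Then $\sin^2(x_2/\rho_j)=1$ for all $j$, and Lemma \ref{l:explicit} gives $E[K_T^\pm]\ge c\sum_j\Gamma_j\rho_j^{\alpha-1}=\infty$. This equation satisfies the assumptions of~\cite{BL}. The square integrability of $K^\pm$, which is part of the notion of solution used there, must therefore be dropped under strict separation alone.
\end{remark}

\section{Coupled Equations with Two Barriers: Uniqueness and Non-uniqueness}

We now look for $X$ and a solution $(Y,Z,K^+,K^-)$ driven by $X$, in the sense of Definition \ref{d:sol}, such that
\begin{equation}\label{e:coupled}
X_t=x+\int_0^tb(s,X_s,Y_s,Z_s)\,ds+\int_0^t\sigma(s,X_s,Y_s)\,dB_s .
\end{equation}
The additional assumption is:
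\begin{itemize}
\item[(H5.1)] $b$ and $\sigma$ are progressive, bounded by $\mu$, and $\mu$-Lipschitz in each of $x,y,z$.
\end{itemize}

\begin{theorem}\label{t:coupled}
{\rm(i)} There is $T_0>0$, depending only on $\mu$ and the dimensions, such that for $T\le T_0$ the coupled equation has a unique solution whenever {\rm(H3.1)--(H3.3)} and {\rm(H5.1)} hold with $\alpha=1$. The value $\delta=0$ is allowed.

{\rm(ii)} For every $\alpha\in[0,1)$ there are deterministic, time independent data satisfying {\rm(H3.1)--(H3.3)} and {\rm(H5.1)} for some $\mu$, with $\delta=1$, $k=d=1$, $n=2$ and $f$ constant, such that for $x=0$ and every $T>0$ the coupled equation has uncountably many solutions with pairwise different laws.
\end{theorem}

\begin{proof}
(i) Let $T\le1$. Given $(y,z)\in\cS\times\cH$, solve \eqref{e:coupled} with $(y,z)$ in place of $(Y,Z)$, and let $(Y,Z)$ be the solution driven by the resulting $X$. For two inputs, \eqref{e:Vito} and Doob's inequality give
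$$\|\Delta X\|_{\cV}^2\le CT\big(\|\Delta X\|_{\cS}^2+\|\Delta y\|_{\cS}^2+\|\Delta z\|_{\cH}^2\big).$$
Theorem \ref{t:upper} gives $\|\Delta Y\|_{\cS}+\|\Delta Z\|_{\cH}\le C\|\Delta X\|_{\cV}$. The constants are uniform in $T\le1$, so $(y,z)\mapsto(Y,Z)$ is a contraction for small $T$.

\smallskip
(ii) \emph{1st step: the data.} Let $\beta=2/(1+\alpha)\in(1,2]$, $r_j=2^{-j}$ and $\ell_j=r_j^\beta$. Let $\phi:\R\to[0,1]$ be smooth, supported in $[\frac18,2]$ and equal to $1$ on $[\frac14,1]$. Put
$$p(x)=\sum_{i\ge0}r_i^2\,\phi(x_2/\ell_i)\sin(x_1/r_i).$$
Since $r_i^2=\ell_i^{1+\alpha}$ and $\ell_i\le r_i$, the $i$-th term is a block of scale $\ell_i$. Since $\beta>1$, a point with $x_2\in[\ell_{j+1},\ell_j]$, $j\in\mathbb Z$, can only lie in the supports with $j-2\le i\le j+1$. So $p$ satisfies (H3.2). It is smooth on $\{x_2>0\}$ and vanishes on $\{x_2\le0\}$. Moreover $\partial_1p$ is continuous, $|\partial_1p|\le2$ and $|\partial_{11}p|\le4$. We take
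$$b=(0,|z|\wedge2),\quad\sigma=(1,0)^\top,\quad\Phi=\hl=p,\quad\hu=p+1,\quad f=-a,\quad a=2+2\,{\rm Lip}(p).$$

Let $\Lambda=8\pi\mathbb Z+[-\frac12,\frac12]$. If $x_1/r_j\in\Lambda$ and $j-2\le i\le j+1$, then $x_1/r_i\in2\pi\mathbb Z+[-1,1]$, so $\cos(x_1/r_i)\ge\frac12$. Since $\beta\le2$, we also have $\phi(x_2/\ell_j)=1$ on $[\ell_{j+1},\ell_j]$. Therefore, for $j\ge0$,
\begin{equation}\label{e:push}
|\partial_1p(x)|\ge\tfrac12r_j\one_\Lambda(x_1/r_j)\qquad\text{if }x_2\in[\ell_{j+1},\ell_j].
\end{equation}

\noindent\emph{2nd step: for each $s\in[0,T)$ the equation}
\begin{equation}\label{e:ode}
\dot y_t=|\partial_1p(B_t,y_t)|
\end{equation}
\emph{has an adapted solution with $y=0$ on $[0,s]$ and $y>0$ on $(s,T]$, a.s.}

Let $y^m$ solve \eqref{e:ode} on $[s,T]$ with $y^m_s=\ell_m$. The right side is bounded, nonnegative and Lipschitz on $\{y\ge\ell_m\}$, so $y^m$ is unique and adapted, and it decreases in $m$. By dominated convergence its limit $y$ solves \eqref{e:ode} with $y_s=0$. We extend it by $0$ to $[0,s]$.

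The periodic function $\one_\Lambda-\frac1{8\pi}$ has mean zero, so it equals $\frac12F''$ for a periodic $F$ with Lipschitz derivative. It\^o's formula for $r_j^2F(B/r_j)$ gives, for stopping times $\tau\le\tau'\le T$,
\begin{equation}\label{e:occ}
E[\tau'-\tau]\le8\pi\,E\int_\tau^{\tau'}\one_\Lambda(B_u/r_j)\,du+Cr_j^2 .
\end{equation}
Fix $t\in(s,T]$ and put $\tau_j=\inf\{u\ge s:y^m_u\ge\ell_j\}\wedge t$ for $0\le j\le m$, so that $\tau_m=s$. By \eqref{e:push},
$$\int_{\tau_{j+1}}^{\tau_j}\one_\Lambda(B_u/r_j)\,du\le2\ell_j/r_j=2r_j^{\beta-1}.$$
Hence \eqref{e:occ} gives $E[\tau_j-\tau_{j+1}]\le Cr_j^{\beta-1}$. Summing over $l\le j<m$, we find
$$(t-s)\,P(y^m_t<\ell_l)\le E[\tau_l-s]\le Cr_l^{\beta-1},$$
with $C$ depending only on $\alpha$. Letting $m\to\infty$ and then $l\to\infty$ shows that $y_t>0$ a.s. As $y$ is nondecreasing, the claim follows.

\smallskip\noindent\emph{3rd step: the solutions.} Put $X=(B,y)$, $Y=p(X)$ and $Z=\partial_1p(X)$. Then \eqref{e:coupled} holds. On $(s,T]$ the process $X$ stays where $p$ is smooth. We apply It\^o's formula from time $s'>s$ and let $s'\downarrow s$, which is possible because $\partial_1p$, $\partial_2p$ and $\partial_{11}p$ are bounded. This shows that the backward equation holds with $K^-=0$ and
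$$dK^+_t=\Big(a-\one_{\{t>s\}}\big(\tfrac12\partial_{11}p+|\partial_1p|\,\partial_2p\big)(X_t)\Big)dt .$$
This measure is nonnegative by the choice of $a$, and $Y=\hl(X)$ at all times. We have thus obtained a solution for every $s\in[0,T)$. Its second forward coordinate leaves $0$ exactly at time $s$, so the laws are pairwise different.
\end{proof}

\section{Appendix}

\subsection{The proof of Proposition \ref{p:exist}}

Given $(y,z)\in\cH\times\cH$, apply Lemma \ref{l:HH} to each component with $g=f(\cdot,X,y,z)$. The resulting $Y$ is bounded, since the barriers are. Each $K^i$ points to $L^i$ with tolerance $0$, and $\|L^i\|_{\cV}\le C$ by (H3.2) and \eqref{e:Vito}. So Lemma \ref{l:energy} gives $Z\in\cH$.

For two inputs, each $\Delta K^i$ points to $0$ with tolerance $0$. Lemma \ref{l:energy} yields
$$E|\Delta Y_t|^2+E\int_t^T|\Delta Z_s|^2ds\le CE\int_t^T|\Delta Y_s|\big(|\Delta y_s|+|\Delta z_s|\big)ds .$$
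In particular, $(Y,Z)$ is determined by $(y,z)$. Integrate this inequality against $\lambda e^{\lambda t}dt$, add the inequality for $t=0$, and use Young's inequality. We obtain
$$E\int_0^Te^{\lambda t}\Big(\frac\lambda2|\Delta Y_t|^2+|\Delta Z_t|^2\Big)dt\le\frac C\lambda\,E\int_0^Te^{\lambda t}\big(|\Delta y_t|^2+|\Delta z_t|^2\big)dt .$$
For large $\lambda$ the map $(y,z)\mapsto(Y,Z)$ is a contraction, which gives a unique $(Y,Z,K)$. Strict separation determines $K^\pm$, since $dK^{+,i}=\one_{\{Y^i=L^i\}}dK^i$. Corollary \ref{c:energy} with $\eta=Y$, $\theta^i=L^i$, $e^i=0$ and $\phi=\mu$ gives $\|Z\|_{\cH}\le C$. The equation then gives $\|K\|_{\cS}\le C$.\qed

\subsection{The proof of Lemma \ref{l:moll}}

Extend $h$ by $h(0,\cdot)$ to $t<0$ and by $h(T,\cdot)$ to $t>T$. Put $h_r(t,x)=\int h(t-r^2s,x-ry)\,\varrho(s,y)\,ds\,dy$, where $\varrho$ is a smooth compactly supported probability density which is even in $y$. Clearly $|Dh_r|\le\mu$.

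On a parabolic neighbourhood of size $Cr$ of $(t,x)$, the function $h$ is within $Cr^{1+\alpha}$ of an affine function of the space variable which equals $h(t,x)$ at $x$. This is the Taylor polynomial if $\alpha>0$, and a constant if $\alpha=0$. The smoothing reproduces such functions. Differentiating the kernel, we obtain (i) and also $|\partial_tDh_r|\le Cr^{\alpha-2}$.

These bounds give (ii) when $|t-s|\le r^2$. When $|t-s|>r^2$ we use instead
$$|Dh_r(t,x)-Dh_r(s,x)|\le2\mu|t-s|^{\alpha/2}\le2\mu r^{\alpha-1}|t-s|^{1/2}.$$
Assertion (iii) is trivial for $\alpha=0$. For $\alpha>0$ it follows from Taylor's formula and $|Dh_r-Dh|\le Cr^\alpha$.\qed

\end{document}
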